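# Differentially Private Stochastic PCA with Optimal Error at Non-Private Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient methods for (ε, δ)-differentially private principal component analysis (PCA). The data are $n$ rows in the unit ball of $\mathbb R^d$ whose covariance matrix has $k$-th eigenvalue $\sigma_k$ and eigengap $\Delta$. We give a variance-reduced algorithm with squared subspace error $O(kd\ell/(n\epsilon\Delta)^2)$, where $\ell=\min\{d,\log(2/\delta)\}$. This is the minimax rate, including for δ = 0. The algorithm uses $\tilde O(n+n^{3/4}\sigma_k^{1/4}\Delta^{-1/2})$ stochastic gradients and $\tilde O(dk)$ memory, which matches accelerated non-private methods. It needs no knowledge of the spectrum and also has a gap-free guarantee. For $n\ge\sigma_k/\Delta^2$, we further determine the gradient complexity of private PCA at every attainable accuracy, up to logarithmic factors.

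## 1 INTRODUCTION

PCA summarizes a data matrix $X\in\mathbb R^{n\times d}$ by the top $k$ eigenvectors of $A=\frac1nX^\top X$. On large datasets one avoids forming $A$. Variance-reduced methods read one row at a time, keep a few $d\times k$ matrices, and often finish in a polylogarithmic number of passes. This paper asks whether that efficiency survives when each row must be kept private.

### 1.1 DIFFERENTIALLY PRIVATE PCA

The best worst-case errors come from adding a dense noise matrix to $A$ [Dwork et al., 2014, d'Orsi and Novikov, 2026]. These methods store $d^2$ numbers. Gradient perturbation needs less memory, but it draws fresh noise at each step and pays for every step in its privacy analysis.

Shang et al. [2021] combined gradient perturbation with variance reduction in DP-VRPCA. Their main result, Theorem 4, states an error bound of order $\sqrt k\,d\log n\log(1/\delta)/(n\epsilon)^2$. The accompanying privacy theorem requires δ > 0 and at least $\epsilon n^2$ stochastic steps. As Section 4.3 shows, the constant in that error bound must depend on the eigengap.

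We obtain the correct dependence on $k$ and $\Delta$, remove the factor $\log n$, and allow δ = 0. The number of steps is at most $\tilde O(n^{5/4})$ for every spectrum, and is $\tilde O(n)$ when $n\ge\sigma_k/\Delta^2$.

**Table 1:** Comparison for dense rows, $k\le n$ and classical matrix multiplication. Time and memory omit logarithmic factors.

| Algorithm | Utility bound | Time | Memory | Privacy |
|---|---|---|---|---|
| Shang et al. [2021] | see Section 4.3 | at least $\epsilon n^2dk$ | $dk$ | δ > 0 |
| Dwork et al. [2014] | $\frac{kd\log(1/\delta)}{(n\epsilon\Delta)^2}$ | $nd^2+d^3$ | $d^2$ | δ > 0 |
| d'Orsi and Novikov [2026] | $\frac{kd^2}{(n\epsilon\Delta)^2}$ | $nd^2+\mathrm{poly}(d)$ | at least $d^2$ | δ = 0 |
| Allen-Zhu and Li [2016] | high accuracy | $dk\big(n+\frac{n^{3/4}\sigma_k^{1/4}}{\sqrt\Delta}\big)$ | $dk$ | none |
| **DP-LVR (this paper)** | $\frac{kd\ell}{(n\epsilon\Delta)^2}$ | $dk\big(n+\frac{n^{3/4}\sigma_k^{1/4}}{\sqrt\Delta}\big)$ | $dk$ | δ ≥ 0 |

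### 1.2 OUR MAIN CONTRIBUTIONS

- We propose DP-LVR, a variance-reduced method with lazily sampled noise. It attains the optimal error with the time and memory of accelerated non-private PCA (Theorems 1–3). We know of no earlier private algorithm that does so, under either pure or approximate privacy.
- We characterize the cost of reaching error $k\alpha^2$ on datasets with $\sigma_k\le\sigma$ and gap at least $\Delta$. For $n\ge\sigma/\Delta^2$, whenever this error is attainable, the number of gradients needed is
$$\tilde\Theta\Big(\frac{\sqrt{d\ell}}{\alpha\Delta}+\min\Big\{n,\frac{\sigma}{\alpha^2\Delta^2}\Big\}\Big)$$
(Theorems 4 and 5). The first term is the computational price of privacy. The lower bound applies to all private algorithms.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the algorithms and their guarantees, and Section 5 concludes. All proofs are in the Supplementary Materials.

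## 2 RELATED WORK

### 2.1 DIFFERENTIALLY PRIVATE PCA

The closest results are those in Table 1. Our error rate, without the computational guarantees, follows from Dwork et al. [2014] and d'Orsi and Novikov [2026]; see also d'Orsi et al. [2026]. Wishart noise was proposed by Jiang et al. [2015]. We use a difference of two Wishart matrices, which has full support and can be sampled lazily.

The noisy power method [Hardt and Price, 2014] takes $\tilde O(\sigma_k/\Delta)$ passes. Le et al. [2026] start a preconditioned power method from the dense Gaussian mechanism and obtain smaller error on incoherent data. Smaller errors are also possible under distributional assumptions [Liu et al., 2022, Düngler and Sanyal, 2026, Gu et al., 2026]. We make neither kind of assumption. Private sketches [Upadhyay, 2018] are fast, but their size grows polynomially with the inverse accuracy.

### 2.2 STOCHASTIC SOLVERS AND DIFFERENTIALLY PRIVATE ERM

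Our inner solver follows SVRG [Johnson and Zhang, 2013] and its accelerated use for eigenvectors [Garber et al., 2016, Allen-Zhu and Li, 2016]. We also use these known ideas:

- rational spectral filters [Polizzi, 2009, Jin and Sidford, 2019];
- inexact second-order iterations [Golub and Overton, 1988] and real preconditioners for complex shifts [Bai et al., 2011];
- lazy sampling of Gaussian matrices [Lu, 2021];
- randomly shifted rounding, which removes dependence on a solver's coins [Saks and Zhou, 1999].

In private empirical risk minimization (ERM), Iyengar et al. [2019] hide solver error with additional noise. Menart and Nikolov [2025] prove gradient lower bounds for convex problems with privatized oracles.

Our lower bounds use fingerprinting [Dwork et al., 2014, Bun et al., 2017], repeated rows [Steinke and Ullman, 2016], and $k$ embedded instances [Tsfadia, 2024, d'Orsi et al., 2026]. We add an interpolation argument showing that a private algorithm that reads few rows has much stronger group privacy.

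## 3 PRELIMINARIES AND DEFINITIONS

### 3.1 NOTATIONS

The eigenvalues of $A=\frac1n\sum_ix_ix_i^\top$ are $\sigma_1\ge\dots\ge\sigma_d$, and $\Delta=\sigma_k-\sigma_{k+1}$. We write $\|\cdot\|$ for the spectral norm and $\mathrm{sv}_j$ for the $j$-th singular value. A *frame* is a $d\times k$ matrix with orthonormal columns. The input size $\mathrm{nnz}(X)$ is $n$ plus the number of nonzero entries. All unspecified constants are absolute, and $\tilde O$ hides powers of $\log n$.

### 3.2 PROBLEM SETUP

Let $\hat V_k$ be a frame of top eigenvectors and $V_k$ the output. Their projectors are $\hat P$ and $P$. The error is $\|P-\hat P\|_F^2$. Applying $\frac12\sin^2\le1-\cos\le\sin^2$ to the principal angles shows that it is within a factor 2 of $\min_O\|V_k-\hat V_kO\|_F^2$, where $O$ is orthogonal.

A *stochastic gradient* is a product $x_ix_i^\top U$, where $U$ has $O(k)$ columns. A full gradient $AU$ counts as $n$ of them.

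### 3.3 SOME ASSUMPTIONS

We assume $\|x_i\|\le1$, $1\le k<d$, $0<\epsilon<1$ and $0\le\delta\le1/2$. Arithmetic and random sampling are exact. Only the output is released, and not the running time or access pattern. Put
$$\ell=\min\{d,\log(2/\delta)\},\qquad \eta=\frac{14\sqrt{d\ell}}{n\epsilon},\qquad \Gamma=\max\{\Delta,\eta\}.$$
If $\eta>1$, a fixed frame meets our error bounds. We therefore take $\eta\le1$ in Section 4.1, which implies $n\ge14\sqrt d$.

### 3.4 DIFFERENTIAL PRIVACY

**Definition 1.** An algorithm $\mathcal A$ is (ε, δ)-DP if $\Pr[\mathcal A(X)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(X')\in\mathcal O]+\delta$ for all events $\mathcal O$ and all $X,X'$ that differ in one row.

We use the following facts. The first two are standard [Dwork and Roth, 2014], and the third is from Balle et al. [2018].

1. For a statistic of $\ell_2$-sensitivity $S$, adding Gaussian noise of standard deviation $S\sqrt{2\log(2/\delta)}/\epsilon$ is (ε, δ)-DP. Post-processing preserves privacy.
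2. If $g$ rows change, Definition 1 holds with parameters $(g\epsilon,ge^{g\epsilon}\delta)$.
3. Running an $(\epsilon',\delta)$-DP algorithm on $m$ rows sampled without replacement is $(\log(1+\frac mn(e^{\epsilon'}-1)),\frac mn\delta)$-DP.

## 4 DIFFERENTIALLY PRIVATE STOCHASTIC ALGORITHMS FOR PCA

### 4.1 VARIANCE REDUCTION WITH LAZILY SAMPLED NOISE

One noise matrix serves the whole run. Let $B=A+E$, where
$$E=\frac{\sqrt\ell}{n\epsilon}(Z+Z^\top)\ \text{ if }\ell<d,\qquad E=\frac{Z_1Z_1^\top-Z_2Z_2^\top}{n\epsilon}\ \text{ if }\ell=d.\tag{1}$$
Here $Z\in\mathbb R^{d\times d}$ and $Z_1,Z_2\in\mathbb R^{d\times(d+1)}$ have independent standard Gaussian entries. We sample only the products $EU$ that are requested.

Two difficulties arise. First, every product with $E$ must be remembered, and an ordinary eigensolver requests too many. We instead iterate a rational function of $B$ whose poles are at distance at least $20\eta$ from the real axis. A shifted system in $B$ then reduces to logarithmically many shifted systems in $A$, so the expensive work involves no noise.

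Second, a stochastic solver reads raw rows, so its answer is not a function of $B$. We round the answer and certify that it equals the rounding of the exact answer.

For a center $\mu$ and a scale $\gamma$, let $J\ge0$ be the least integer with $2^J\gamma\ge6$. Put $s_j=2^j\gamma$, $z_j=\mu+\mathrm is_j$, and
$$G(u)=\frac12+\frac18\sum_{j=0}^J\frac{2^ju}{u^2+4^j},\qquad \Phi=G\Big(\frac{B-\mu I}\gamma\Big)=\frac I2+\frac18\sum_{j=0}^Js_j\,\mathrm{Re}\,(B-z_jI)^{-1}.$$
Let $R=3d^2n^2$, and let $L=O(\log n)$ be the least integer with $K:=(1+1/400)^L\ge4R^2n^2$.

---
**Algorithm 1** DP-LVR

**Input:** $X$, $k$, ε, δ and an epoch length $N\ge1$.

**Initialize:** $\mu=0$, $\gamma=40$, a fixed frame $V$, and a standard Gaussian $\Omega\in\mathbb R^{d\times(k+1)}$.

Repeat the following *stage*.

1. Draw χ uniformly from $[0,1)$. Use Algorithm 2 to compute $Y=4^{-L}\lfloor4^L\Phi^L\Omega+\chi\rfloor$, with shift and floor taken entrywise.
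2. By a fixed rule, let $V$ be a frame whose span contains the first $k$ columns of $Y$.
3. For $j=k,k+1$, let $a_j$ be the largest $a\in\{-\frac8{40},-\frac7{40},\dots,\frac8{40}\}$ with $\mathrm{sv}_j(Y)\ge G(a)^L/(2R)$, or $-\frac15$ if there is none.
4. If $a_k-a_{k+1}\ge\frac3{40}$ (the *gap test*) or $\gamma<40\eta$, **output** $V_k=V$.
5. Set $\mu\leftarrow\mu+\gamma a_k$, and then $\gamma\leftarrow\gamma/2$.

---
**Algorithm 2** Certified filtering

1. Set $W_0=\Omega$. For $t=0,\dots,L-1$, compute $U_{tj}\approx(B-z_jI)^{-1}W_t$ for $0\le j\le J$ with the variance-reduced solver of Lemma 5. Set $W_{t+1}=\frac12W_t+\frac18\sum_js_j\,\mathrm{Re}\,U_{tj}$.
2. Let $\mathrm{err}=\frac18\sum_{t,j}\|(B-z_jI)U_{tj}-W_t\|_F$.
3. If every entry of $4^LW_L+\chi$ is farther than $4^L\mathrm{err}$ from the integers, return $4^{-L}\lfloor4^LW_L+\chi\rfloor$. Otherwise form $B$ and compute $Y$ directly.

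---

**Theorem 1 (Privacy Guarantee for DP-LVR).** *DP-LVR is (ε, δ)-DP. The distribution of its output does not depend on $N$.*

**Theorem 2 (Utility Guarantee for DP-LVR).** *On every dataset, $V_k$ spans a top-$k$ eigenspace of a random symmetric matrix $\tilde A$ with $\mathbb E\|\tilde A-A\|^2=O(\eta^2)$. Consequently*
$$\mathbb E\,\mathrm{tr}\,A(\hat P-P)=O\Big(\frac{k\sqrt{d\ell}}{n\epsilon}\Big),\qquad\text{and if }\Delta>0,\qquad \mathbb E\|P-\hat P\|_F^2=O\Big(\frac{kd\ell}{n^2\epsilon^2\Delta^2}\Big).$$

**Theorem 3 (Complexity Guarantee for DP-LVR).** *With probability at least $1-2e^{-d}-2n^{-2}$, DP-LVR uses $\tilde O(dk)$ words beyond its read-only input, and the following hold.*

*(i) For $N=n$, it evaluates $\tilde O\big(n+n^{3/4}\sigma_k^{1/4}/\sqrt\Gamma\big)$ stochastic gradients.*

*(ii) For $N=k+\lceil\mathrm{nnz}(X)/d\rceil$, it runs in time $\tilde O\big(dk(N+N^{3/4}\sigma_k^{1/4}/\sqrt\Gamma)\big)$.*

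**Remark 1.** Since $\Gamma\ge1/n$, the bound in (i) is at most $\tilde O(n^{5/4})$, even when $\Delta=0$. The term $e^{-d}$ matters only for $d=O(\log n)$, where direct computation already takes nearly linear time.

### 4.2 OPTIMAL GRADIENT COMPLEXITY AT EVERY ACCURACY

In this subsection $0<\Delta\le\sigma\le1$ are public parameters. Let $\mathcal D(\sigma,\Delta)$ be the class of datasets with $\sigma_k\le\sigma$ and gap at least $\Delta$. For $0<\alpha\le1$, an algorithm is *α-accurate* if $\mathbb E\|P-\hat P\|_F^2\le k\alpha^2$ on this class. Put
$$m_{\rm priv}=\frac{\sqrt{d\ell}}{\alpha\Delta},\qquad m_{\rm stat}=\frac{\sigma}{\alpha^2\Delta^2}.$$

For a large constant $C$, *subsampled DP-LVR* draws $m=\min\{n,\lceil C(m_{\rm priv}+m_{\rm stat}\log n)\rceil\}$ rows without replacement. It runs Algorithm 1 on them with $N=m$ and privacy parameters $\epsilon'=\min\{\frac12,\frac{n\epsilon}{2m}\}$ and δ.

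**Theorem 4 (Guarantee for Subsampled DP-LVR).** *Suppose $n\epsilon\ge Cm_{\rm priv}$. Subsampled DP-LVR is (ε, δ)-DP and α-accurate, and it reads at most $m$ rows. If also $n\ge\sigma/\Delta^2$, then with probability at least $1-2e^{-d}-3m^{-2}$ it uses $\tilde O(m)$ stochastic gradients and $\tilde O(dkm)$ time.*

**Theorem 5 (Lower Bounds).** *There is a constant $c>0$ with the following property. Let $d\ge1/c$, $k\le d/2$, $0\le\delta\le n^{-2}$, $\alpha\le c$ and $\frac1{cn}\le\Delta\le\frac\sigma4\le\frac1{8k}$. Suppose an (ε, δ)-DP, α-accurate algorithm reads at most $q$ rows, chosen adaptively. Then*

*(i) $n\epsilon=\Omega(m_{\rm priv})$;*

*(ii) $q=\Omega\big(m_{\rm priv}/\log^{3/2}n+\min\{n,m_{\rm stat}\}\big)$.*

**Remark 2.** In this range, (i) and Theorem 2 show that the minimax error is $\Theta(k\min\{1,d\ell/(n\epsilon\Delta)^2\})$. A stochastic gradient reads one row, so (ii) matches Theorem 4 up to powers of $\log n$.

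### 4.3 COMPARISON WITH RELATED WORK

The bound of Shang et al. [2021] contains no eigengap, and its Lipschitz constant is $O(1)$ for unit rows. Fix $k$, ε and a large $d$, take $\delta=n^{-2}$ and $\Delta=\eta$, and let $n$ grow. Their bound tends to zero, whereas Theorem 5 forces error $\Omega(k)$. Their constant must therefore depend on the gap. Theorem 2 gives the optimal dependence and has no factor $\log n$.

For a comparison of running times, take $k=1$, $n=d^2$, $\sigma_1=d^{-1/2}$, $\Delta=d^{-5/4}$, constant ε and $\delta=n^{-2}$. DP-LVR has vanishing error and takes time $\tilde O(d^3)$, the size of the input. The power method bound is $\tilde O(d^{15/4})$, and forming $A$ classically costs $d^4$. Even the non-private Lanczos bound $nd\sqrt{\sigma_1/\Delta}$ is $d^{27/8}$.

## 5 CONCLUSIONS

Private PCA can attain its minimax error with the time and memory of accelerated non-private PCA. For $n\ge\sigma/\Delta^2$ our gradient complexity is optimal up to logarithms. For smaller $n$ we match the non-private upper bound but do not prove a matching lower bound. The results are theoretical: the logarithmic factors are not optimized, and a finite-precision analysis is left open.

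## SUPPLEMENTARY MATERIALS

Auxiliary symbols are local to each section. We use three random matrix facts.

- **(F1)** An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [Vershynin, 2012].
- **(F2)** A $p\times k$ matrix $Y$ of independent uniform signs, with $k\le p$, has $\mathbb E\|Y\|^2=O(p)$ [Vershynin, 2012].
- **(F3)** Suppose a finite family of $d\times d$ positive semidefinite matrices has average $I$ and norms at most $b$. For $\rho\le1$, the average of $m$ samples without replacement is within ρ of $I$ in spectral norm, except with probability $2de^{-m\rho^2/(3b)}$ [Tropp, 2011, Theorem 2.2].

### A PROOF OF THEOREM 1

**Lemma 1.** *Releasing $B$ is (ε, δ)-DP. Moreover, $\Pr[\|E\|>\eta]\le2e^{-d}$ and $\mathbb E\|E\|^2=O(\eta^2)$.*

*Proof.* If $\ell<d$, then $B$ is the symmetric part of $A+\frac{2\sqrt\ell}{n\epsilon}Z$. This is the Gaussian mechanism for Frobenius sensitivity $\sqrt2/n$.

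Let $\ell=d$. The Wishart matrix $Z_1Z_1^\top$ has density $w(M)\propto e^{-\mathrm{tr}M/2}\mathbf 1[M\succ0]$. Hence $w(M+S)\ge e^{-\mathrm{tr}S/2}w(M)$ for $S\succeq0$. The density $f(M)=\int w(M+W)w(W)\,dW$ of $n\epsilon E$ inherits this inequality. Since $f$ is even, also $f(M-S)\ge e^{-\mathrm{tr}S/2}f(M)$. Replacing a row shifts $n\epsilon A$ by $\epsilon(xx^\top-yy^\top)$, so the density of $B$ changes by a factor at most $e^\epsilon$.

By (F1) with $t=\sqrt{2d}$, each Gaussian matrix in (1) has norm at most $3.7\sqrt d$, except with probability $e^{-d}$. Since $3.7^2<14$ and $\|Z_1Z_1^\top-Z_2Z_2^\top\|\le\max_i\|Z_i\|^2$, the tail bound follows. Integrating (F1) gives the moment bound. ∎

**Lemma 2** (cf. Lu [2021]). *Any $t$ adaptive products of $E$ with vectors can be sampled with their exact joint law in $O(dt^2)$ time and $O(dt)$ memory.*

*Proof.* It suffices to simulate products with a Gaussian matrix $Z$ and its transpose. Store orthonormal bases of the earlier left and right queries, together with their answers. Let $P_l,P_r$ be the corresponding projectors.

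Orthogonal components of a Gaussian are independent. By induction, conditionally on the history, $(I-P_l)Z(I-P_r)$ is therefore standard Gaussian on its subspace. For a unit vector $v$ with $P_rv=0$, answer $P_lZv+(I-P_l)g$ with a fresh standard Gaussian $g$. The first term is known from stored answers. General queries follow by linearity, and left queries are symmetric. ∎

We may thus analyze the algorithm as if $E$ were drawn at the start.

Each summand in $G$ has the form $v/(1+v^2)$ with $v=2^{-j}u$, and so has absolute value at most $\min\{|v|,1/|v|\}$. These bounds sum to at most 4. Hence $0\le G\le1$ and $\|\Phi\|\le1$. Also $\|(B-z_jI)^{-1}\|\le1/s_j$. Telescoping gives
$$\|W_L-\Phi^L\Omega\|_F\le\mathrm{err},$$
whatever the solver returns. Both branches of Algorithm 2 therefore return exactly the matrix $Y$ specified in Algorithm 1.

By induction over stages, the output is a fixed function of $B$, Ω and the shifts χ. Theorem 1 follows from Lemma 1 and post-processing. ∎

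### B PROOF OF THEOREM 2

**Lemma 3.** *If $P$ projects onto a top-$k$ eigenspace of a symmetric $\tilde A$, then*
$$\tfrac\Delta2\|P-\hat P\|_F^2\le\mathrm{tr}\,A(\hat P-P)\le\sqrt{2k}\,\|\tilde A-A\|\,\|P-\hat P\|_F.$$

*Proof.* In an eigenbasis of $A$, the middle term is at least $\Delta\sum_{i>k}P_{ii}$, which equals the left term. For the second inequality, use $\mathrm{tr}\,\tilde A(\hat P-P)\le0$ and $\mathrm{rank}(\hat P-P)\le2k$. ∎

Put $\omega=1/40$ and $\xi=n^{-2}$, so that $16\xi\le\eta$ and $\xi\le\eta^2$. Let $\beta_1\ge\dots\ge\beta_d$ be the eigenvalues of $B$. Let $Q_j$ hold its first $j$ eigenvectors, and let $\Omega_j$ hold the first $j$ columns of Ω.

Call Ω *good* if $\|\Omega\|\le R$ and $\|(Q_j^\top\Omega_j)^{-1}\|\le R$ for $j=k,k+1$. Each row of the inverse of a square Gaussian matrix has norm distributed as $1/|\mathcal N(0,1)|$. Markov's inequality and a union bound show that Ω is good except with probability $3d^2/R=\xi$.

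Write $B-\beta_kI=S_+-S_-$, with $S_\pm$ its positive and negative parts.

**Lemma 4.** *Suppose $\|E\|\le1$ and Ω is good. At every stage, with $P=VV^\top$ and $\Pi=I-P$ taken after step 2:*

*(a) $|\mu-\beta_k|\le\gamma/20$;*

*(b) $\|\Pi S_+\|$ and $\|PS_-\|$ are at most $\omega\gamma+4\xi$;*

*(c) if the gap test succeeds, both norms are at most $4\xi$;*

*(d) if it fails, $\beta_k-\beta_{k+1}<\gamma/8$.*

*Proof.* Since $\|B\|\le2$, (a) holds initially. Assume it at some stage. Put $u_j=(\beta_j-\mu)/\gamma$, so $|u_k|\le2\omega$ and $|u_j|\le6/\gamma\le2^J$. Let $\theta=G^L$.

*The filter.* The function $h=8G-4$ is odd and increases on $[-1,1]$. On $[-\frac15,\frac15]$ its derivative exceeds $0.8$, and $h(\frac15)\le\frac25$. For $1\le u\le2^J$, some $2^{-j}u$ lies in $[\frac12,1]$, so $h(u)\ge\frac25$. Consequently, for $|a|\le\frac15$ and $|u|\le2^J$,
$$u\ge a\Rightarrow\theta(u)\ge\theta(a),\qquad u\le a\Rightarrow\theta(u)\le\theta(a).$$
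Also $\theta(a+\omega)\ge K\theta(a)$ when both arguments lie in $[-\frac15,\frac15]$. Since $G(-\frac15)\ge0.45$, the rounding error satisfies
$$\|Y-\Phi^L\Omega\|\le d4^{-L}\le\theta(-\tfrac15)/(2R).$$

*Eigenvalues.* For $j\in\{k,k+1\}$ and $|a|\le\frac15$, goodness of Ω now gives
$$u_j\ge a\Rightarrow\mathrm{sv}_j(Y)\ge\frac{\theta(a)}{2R},\qquad u_j\le a\Rightarrow\mathrm{sv}_j(Y)\le2R\theta(a).$$
The first bound holds already for the first $j$ columns of $Y$. Since $K>4R^2$, it follows that $|a_j-\max\{u_j,-\frac15\}|<\omega$.

This proves (a) for the next stage. It also shows that the gap test succeeds if $u_k-u_{k+1}\ge5\omega$, which is (d). Conversely, success implies $u_k-u_{k+1}>\omega$.

*Eigenvectors.* Let $Y'$ be the first $k$ columns of $Y$. Let $Q_-$ hold the eigenvectors with $u_j\le u_k-\omega$, and $Q_+$ those with $u_j\ge u_k+\omega$. Then
$$\|PQ_-\|\le\frac{\|Q_-^\top Y'\|}{\mathrm{sv}_k(Y')}\le\frac{4R^2\theta(u_k-\omega)}{\theta(u_k)}\le\xi.$$
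Write $\Phi^LQ_+=Q_+D$ with $D$ diagonal, and set $M=(Q_k^\top\Omega_k)^{-1}Q_k^\top Q_+D^{-1}$. Then $\|M\|\le R/\theta(u_k+\omega)$. The component of $\Phi^L\Omega_kM$ in the span of $Q_k$ is exactly $Q_+$. Therefore
$$\|\Pi Q_+\|\le\|Y'M-Q_+\|\le2R\theta(u_k)\|M\|\le\xi.$$
The remaining eigenvalues are within ωγ of $\beta_k$, and $\|S_\pm\|\le4$. This gives (b).

If the gap test succeeds, $Q_-$ spans the orthogonal complement of $Q_k$. Then $\|\Pi Q_k\|=\|PQ_-\|\le\xi$, which gives (c). ∎

Under the hypotheses of Lemma 4, define at the last stage
$$\tilde A=\beta_kI+PS_+P-\Pi S_-\Pi.$$
The range of $P$ is a top-$k$ eigenspace of $\tilde A$. Either the gap test succeeded or $\omega\gamma<\eta$. In both cases
$$\|\tilde A-B\|\le2\|\Pi S_+\|+2\|PS_-\|\le5\eta.$$

The hypotheses fail with probability at most $\mathbb E\|E\|^2+\xi=O(\eta^2)$. In that case take $\tilde A=0$, so $\|\tilde A-A\|\le1$. Thus $\mathbb E\|\tilde A-A\|^2=O(\eta^2)$. Lemma 3 and $\|P-\hat P\|_F\le\sqrt{2k}$ give the two error bounds. ∎

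### C PROOF OF THEOREM 3

Condition on $\|E\|\le\eta$ and on a good Ω. Consider a stage, with $V$ the frame held at its start. Put $\Pi=I-VV^\top$ and $A_\perp=\Pi A\Pi$. We claim that
$$\gamma\ge\max\{20\eta,\Delta\},\qquad\mu\le\sigma_k+\gamma/10,\qquad0\preceq A_\perp\preceq(\mu+\gamma/5)I.\tag2$$

This is clear at the first stage. Otherwise the previous stage had scale $2\gamma$ and did not stop. So $\gamma\ge20\eta$, and Lemma 4(d) with Weyl's inequality gives $\Delta\le\gamma/4+2\eta\le\gamma$. The bound on μ follows from Lemma 4(a). Lemma 4(b) for the previous stage gives
$$A_\perp\preceq(\beta_k+\gamma/20+4\xi+\eta)\Pi\preceq(\mu+\gamma/5)\Pi.$$
Since $A_\perp\succeq0$ and $\Pi\ne0$, the last coefficient is nonnegative. This proves (2).

An *epoch* consists of $O(1)$ full gradients, $O(N)$ stochastic gradients and $O(dk(N+k))$ further operations. Write $\|U\|_{\rm rms}=(\mathbb E\|U\|_F^2)^{1/2}$.

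A *ζ-solver* for $M$ maps any complex block $W$ with $O(k)$ columns to a block $U$ with $\|MU-W\|_{\rm rms}\le\zeta\|W\|_F$. *Refinement* applies the solver to the current residual and adds the result. After $t$ rounds it gives a $\zeta^t$-solver. The same holds for relative error in place of relative residual.

*High accuracy* means $\zeta=n^{-C}$ for any desired constant $C$. Since $1/n\le s_j\le40$ and $d\le n^2$, all systems below have condition number $n^{O(1)}$. High accuracy in error and in residual are therefore equivalent.

**Lemma 5.** *Let $s=s_j$ and $z=z_j$. Under (2), there is a high-accuracy solver for $B-zI$ that uses $\tilde O(1+(\sigma_k/(Ns^2))^{1/4})$ epochs, $O(k\log n)$ vector products with $E$, and $O(dk)$ working memory.*

*Proof.* All iteration counts below depend only on $n,d,N,\mu,s$, so the routine terminates even if (2) fails.

Put $\nu=\mu+s$, $b_0=4s/5$ and $H=\nu I-A_\perp$. Then $b_0I\preceq H\preceq\nu I$. If $\nu\le3s$, the map $W\mapsto W/(3s)$ is an $\frac{11}{15}$-solver for $H$. We refine it and go to Step 3. Otherwise $\nu\le\sigma_k+1.1s$ implies $\nu\le2\sigma_k\le2$.

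*Step 1: variance reduction.* Set
$$b=\max\{b_0,\sqrt{\nu/N}\},\quad\kappa=b-b_0,\quad H_\kappa=H+\kappa I,\quad\tau=\min\Big\{\frac b{64\nu},\frac1{\nu+\kappa}\Big\}.$$
Start from $U_0=0$. At each step draw $i$ uniformly, put $y=\Pi x_i$, and set
$$U_{t+1}=U_t-\tau\big((\nu+\kappa)U_t-yy^\top U_t-W\big).$$
The error $e_t=U_t-H_\kappa^{-1}W$ satisfies
$$e_{t+1}=(I-\tau H_\kappa)e_t+\tau(yy^\top-A_\perp)(e_t-e_0).$$
The second term is conditionally centered, and $\mathbb E(yy^\top-A_\perp)^2\preceq A_\perp\preceq\nu I$. Hence
$$\mathbb E\|e_{t+1}\|_F^2\le\Big(1-\frac{\tau b}2\Big)\mathbb E\|e_t\|_F^2+\frac{\tau b}{32}\|e_0\|_F^2.$$
After $\lceil6/(\tau b)\rceil$ steps, the mean squared error has dropped by a factor 8. This is one epoch, because $1/(\tau b)\le\max\{64N,1+\sqrt{2N}\}$. Refinement solves $H_\kappa$ to high accuracy in $O(\log n)$ epochs.

*Step 2: acceleration.* Let $q=b/b_0$, and choose $r\in[0,1)$ with $2r/(1+r^2)=\kappa/b$. Then $(1-r)^{-2}\le q$. Starting from $U_0=U_{-1}=0$, iterate
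$$U_{t+1}=(1+r^2)H_\kappa^{-1}(W+\kappa U_t)-r^2U_{t-1},$$
using Step 1 with relative error $\zeta\le1/(8q)$. Put $u=\|H^{-1}W\|_F$ and $S=bH_\kappa^{-1}$. The error $e_t=U_t-H^{-1}W$ obeys
$$e_{t+1}=2rSe_t-r^2e_{t-1}+f_t,\qquad\|f_t\|_{\rm rms}\le2\zeta(u+\|e_t\|_{\rm rms}).$$
The fundamental solution of this recurrence is $r^t\mathsf U_t(S)$, where $\mathsf U_t$ is the Chebyshev polynomial of the second kind. Since $S$ is symmetric and $\|S\|\le1$, its norm is at most $(t+1)r^t$. These bounds sum to at most $q$, so
$$\|e_t\|_{\rm rms}\le(2t+1)r^tu+2q\zeta\big(u+\max_{j<t}\|e_j\|_{\rm rms}\big).$$
Induction gives $\|e_t\|_{\rm rms}\le3qu$. Substituting this back gives $\|e_t\|_{\rm rms}\le((2t+1)r^t+8q^2\zeta)u$. Thus $O(\sqrt q\log n)$ iterations solve $H$ to high accuracy, and $\sqrt q=O(1+(\sigma_k/(Ns^2))^{1/4})$.

*Step 3: the complex shift.* For $U=-\frac{1-\mathrm i}2H^{-1}W$,
$$W-(A_\perp-zI)U=\big(\tfrac{1+\mathrm i}2I-\mathrm isH^{-1}\big)W.$$
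The eigenvalues of $sH^{-1}$ lie in $(0,5/4]$, so the matrix on the right has norm at most $\sqrt{13}/4<0.91$. Using a $0.01$-solver for $H$ adds at most $0.02\|W\|_F$ to the residual. Refinement gives a high-accuracy solver for $A_\perp-zI$.

*Step 4: restoring the top directions.* Let $Q$ be an orthonormal basis of the columns of $[V,AV]$. Its span contains the range of $A-A_\perp$. Apply Step 3 with accuracy ζ to $W$ and to $Q$, obtaining $D_W$ and $D_Q$. Return $D_W-D_QM$, where $M$ minimizes the residual for $A-zI$. This least-squares problem costs one epoch.

The exact solution $U^*=(A-zI)^{-1}W$ satisfies $(A_\perp-zI)U^*=W-QM^*$, where $M^*=Q^\top(A-A_\perp)U^*$. Since $\|A-A_\perp\|\le1$, we have $\|M^*\|_F\le\|W\|_F/s$ and $\|(A-zI)(A_\perp-zI)^{-1}\|\le1+1/s$. The candidate $M^*$ therefore has rms residual at most
$$\zeta(1+1/s)(1+\sqrt{2k}/s)\|W\|_F.$$
A suitable $\zeta=n^{-O(1)}$ gives a $\frac14$-solver for $A-zI$.

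*Step 5: the noise.* The output of Step 4 has $\|U\|_{\rm rms}\le\frac5{4s}\|W\|_F$, and $\|E\|\le s/20$. So the same routine is a $\frac12$-solver for $B-zI$. Refine it $O(\log n)$ times. Only these last residual computations involve $E$. ∎

There are $O(\log n)$ stages, each with $L(J+1)=O(\log^2n)$ solves. Give each solve accuracy $\zeta\le1/(L(J+1))$. Then $\|W_{t+1}\|_{\rm rms}\le(1+(J+1)\zeta)\|W_t\|_{\rm rms}$, and so
$$\mathbb E\,\mathrm{err}\le L(J+1)\zeta\|\Omega\|_F.$$
The shift χ is independent of $W_L$ and err. The certificate therefore fails with probability at most $2d^24^L\,\mathbb E\,\mathrm{err}$. Since $4^L=n^{O(1)}$, high accuracy makes the total failure probability at most $n^{-2}$.

Suppose no certificate fails. The algorithm then makes $O(k\log^4n)$ products with $E$. By Lemma 2 they cost $\tilde O(dk)$ memory and $\tilde O(dk^2)$ time. By (2), $s\ge\Gamma$, so there are $\tilde O(1+(\sigma_k/(N\Gamma^2))^{1/4})$ epochs. Each uses $O(n+N)$ stochastic gradients and $O(k\,\mathrm{nnz}(X)+dk(N+k))$ time. Substituting the two values of $N$ completes the proof. ∎

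### D PROOF OF THEOREM 4

Privacy follows from amplification by subsampling, since $\frac mn(e^{\epsilon'}-1)\le2m\epsilon'/n\le\epsilon$.

Let $A'$ be the sample covariance. Put $M=A+\sigma I$, $M'=A'+\sigma I$ and $\rho=\alpha\Delta/(32\sigma)$. The matrices $M^{-1/2}(x_ix_i^\top+\sigma I)M^{-1/2}$ have average $I$ and norm at most $2/\sigma$. By (F3), or trivially if $m=n$,
$$(1-\rho)M\preceq M'\preceq(1+\rho)M$$
except with probability $n^{-2}$. Assume this holds.

Let $(b_i,v_i)$ and $(b_i',v_i')$ be the ordered eigenpairs of $M$ and $M'$. For $j\ge k$ we have $|b_j-b_j'|\le2\sigma\rho\le\Delta/16$. So $A'$ has gap at least $\Delta/2$ and $k$-th eigenvalue at most $2\sigma$.

The matrix $F=M^{-1/2}(M'-M)M'^{-1/2}$ has norm at most $2\rho$. For $i\le k<j$,
$$|v_i^\top v_j'|=\frac{\sqrt{b_ib_j'}}{b_i-b_j'}|v_i^\top Fv_j'|\le\frac{b_k}{b_k-b'_{k+1}}|v_i^\top Fv_j'|\le\frac{4\sigma}\Delta|v_i^\top Fv_j'|.$$
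The top projector $P'$ of $A'$ therefore satisfies $\|P'-\hat P\|_F^2\le2k(8\sigma\rho/\Delta)^2=k\alpha^2/8$.

Since $m\epsilon'\ge Cm_{\rm priv}/2$, Theorem 2 gives $\mathbb E\|P-P'\|_F^2\le k\alpha^2/8$ for large $C$. The exceptional event contributes at most $2k/n^2\le k\alpha^2/2$. This proves α-accuracy.

If $n\ge\sigma/\Delta^2$, then $m\ge\sigma/\Delta^2$, so Section C gives $\tilde O(1)$ epochs. Also $m\ge1/\Delta\ge k$, so each takes $O(dkm)$ time. ∎

### E PROOF OF THEOREM 5

Permute the rows at random before running the algorithm. This preserves privacy and accuracy. Each newly read row is now uniform among the unread rows. The output is therefore a randomized function of a uniform ordered sample of $q\le n$ rows without replacement.

Put $p=d-k$ and $r_0=\lceil60\alpha n\Delta\rceil\le61cn\Delta$. We take $c$ sufficiently small throughout.

#### E.1 A tracing inequality

Fix an integer $1\le g\le r_0$. Put $h=\lceil r_0/g\rceil$ and $r=gh\in[r_0,2r_0]$. Draw Θ uniformly from $[-1,1]^{p\times k}$. Given Θ, draw sign matrices $Y_1,\dots,Y_h$ with independent entries and mean Θ. Write $y_{ij}$ for column $j$ of $Y_i$, and $\bar Y$ for the average of the $Y_i$.

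The dataset contains $g$ copies of each $(e_j,y_{ij}/\sqrt p)/\sqrt2$ and $\lceil2n\Delta\rceil$ copies of each $(e_j,0)$, for $j\le k$. These are at most $n$ rows, and the others are zero. Thus
$$A=aP_0+S,\qquad P_0=\mathrm{diag}(I_k,0),\qquad a\in[2\Delta,3\Delta],$$
where $S\succeq0$ has lower-left block $S_{21}=r\bar Y/(2n\sqrt p)$.

Let $f$ be the matrix $(2na\sqrt p/r)P_{21}$ with entries clipped to $[-1,1]$. Put $T_{ij}=\langle f_j,y_{ij}-\Theta_j\rangle$, where $f_j$ and $\Theta_j$ are columns.

**Lemma 6.** *Some $T=T_{ij}$ has $\mathbb ET\ge pg/(6r_0)$.*

*Proof.* We have $\|S\|\le\frac g{2n}\sum_i(1+\|Y_i\|^2/p)$, and each $Y_i$ is marginally a uniform sign matrix. By (F2) and Markov's inequality, $\|S\|=O(r/n)$ with probability at least $0.99$. On this event $\|S\|\le\Delta$, so the dataset lies in $\mathcal D(\sigma,\Delta)$.

Since $A$ and $\hat P$ commute,
$$a\hat P_{21}-S_{21}=\big(S(\hat P-P_0)-(\hat P-P_0)S\big)_{21}.$$
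Lemma 3 applied to $aP_0$ gives $\|\hat P-P_0\|_F\le\sqrt{8k}\|S\|/a$. On the same event, therefore,
$$\big\|(2na\sqrt p/r)\hat P_{21}-\bar Y\big\|_F=O\big(\sqrt{kp}\,r/(n\Delta)\big)\le0.01\sqrt{kp}.$$
Off the event, $\|f-\bar Y\|_F\le2\sqrt{kp}$. Accuracy and $2na\alpha/r\le0.1$ now give $\mathbb E\|f-\bar Y\|_F\le0.13\sqrt{kp}$.

Consider one entry φ of $f$, with parameter θ, signs $y_1,\dots,y_h$ and average $\bar y$. Let $\psi(\theta)=\mathbb E[\varphi\mid\theta]$. Differentiating the product law gives $\mathbb E[\varphi\sum_i(y_i-\theta)\mid\theta]=(1-\theta^2)\psi'(\theta)$. Integration by parts and $\mathbb E\,\theta\bar y=1/3$ give
$$\mathbb E\,\varphi\sum_i(y_i-\theta)=2\,\mathbb E\,\theta\varphi\ge\tfrac23-2\,\mathbb E|\varphi-\bar y|.$$
Summing over entries gives $\sum_{i,j}\mathbb ET_{ij}\ge kp/3$. There are $kh\le2kr_0/g$ terms. ∎

Call the algorithm *$(g,\epsilon',\delta')$-stable* if the privacy inequality holds with $(\epsilon',\delta')$ whenever $g$ identical rows are replaced by $g$ other identical rows.

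If $y_{ij}$ is replaced by an independent copy, the output becomes independent of $y_{ij}$ given Θ. Stability and Hoeffding's inequality thus give
$$\Pr[T>t]\le e^{\epsilon'-t^2/(2p)}+\delta'.\tag3$$
Since $T\le2p$, integration gives $\mathbb ET\le2\sqrt{p(1+\epsilon')}+2p\delta'$.

Put $c_0=10^{-4}$, and suppose that $\epsilon'\le1+c_0\ell$ and $\delta'\le4g/n$. Lemma 6 and $r_0\le n/96$ give $g/r_0\le24\sqrt{(2+c_0\ell)/p}$. Since $\ell\le2p$ and $p$ is large, we conclude that
$$g<r_0\qquad\text{and}\qquad r_0=\Omega\big(g\sqrt{d/\ell}\big).\tag4$$

#### E.2 Part (i)

Take $g=\min\{r_0,\lfloor(1+c_0\ell)/\epsilon\rfloor\}$. We have
$$e^{c_0\ell}\delta\le\sqrt{2\delta}\le\sqrt2/n,\tag5$$
so group privacy supplies the hypotheses of (4). Hence $g<r_0$, which forces $g=\Omega(\ell/\epsilon)$. It follows that $r_0=\Omega(\sqrt{d\ell}/\epsilon)$. Also $r_0\ge2$, so $r_0\le120\alpha n\Delta$. This proves (i). We use this last bound on $r_0$ again below.

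#### E.3 The privacy term in (ii)

**Lemma 7.** *If $s\ge1$ is an integer and $gq\le sn/6$, the algorithm is $(g,\ 3s\log n,\ n^{3s}\delta+2^{-s})$-stable.*

*Proof.* Fix an output event. Let $\pi(j)$ be its probability when $j$ of the $g$ designated rows equal $x$ and the others equal $x'$. Let $\tilde\pi(j)$ be the probability that it occurs and at most $s$ designated rows are sampled. Then
$$0\le\tilde\pi(j)\le\pi(j)\le\tilde\pi(j)+\tbinom gs(q/n)^s\le\tilde\pi(j)+2^{-s}.$$
Given that $b$ specified sample positions hold designated rows, a specified pattern with $t$ copies of $x$ has probability $(j)_t(g-j)_{b-t}/(g)_b$, in falling factorials. So $\tilde\pi$ is a polynomial of degree at most $s$ on $\{0,\dots,g\}$.

For $j\le\min\{s,g\}$, group privacy gives $\pi(j)\le e^s(\pi(0)+s\delta)$. This suffices if $g\le s$. Otherwise, Lagrange interpolation at $0,\dots,s$ gives
$$\tilde\pi(g)\le\frac{(2g)^s}{s!}e^s(\pi(0)+s\delta)\le n^{3s}(\pi(0)+\delta).\qquad∎$$

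Put $s=\lfloor c_0\ell/(3\log n)\rfloor$. First suppose $s\ge\log_2n$, and take $g=\min\{r_0,\lfloor sn/(6q)\rfloor\}\ge1$. Lemma 7 and (5) supply the hypotheses of (4). So $g<r_0$ and $r_0=\Omega((sn/q)\sqrt{d/\ell})$. This gives $q=\Omega(m_{\rm priv}/\log n)$.

Otherwise $\ell=O(\log^2n)$, and we take $g=1$. Conditionally on the row containing $y_{ij}$ not being sampled, $T$ has mean zero. That row is sampled with probability $q/n$. With $t=\sqrt{2p\log(en)}$, Lemma 6 and (3) give
$$\frac p{6r_0}\le\mathbb ET\le\frac{tq}n+2p\Pr[T>t]\le\frac{tq}n+\frac{4p}n.$$
Hence $q=\Omega\big(\sqrt{d/\log n}/(\alpha\Delta)\big)=\Omega(m_{\rm priv}/\log^{3/2}n)$.

#### E.4 The statistical term in (ii)

We may assume $q\le n/20$. Put $h=\lfloor n\sigma/8\rfloor$ and $b=\lceil n\Delta\rceil$, so that $r_0\le\min\{b,h/2\}$. Draw independent uniform signs $w_1,\dots,w_k$. For each $j\le k$, include $b$ copies of $e_j$ and $h\pm w_jr_0$ copies of $(e_j\pm e_{k+j})/\sqrt2$. Pad with zero rows.

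The nonzero blocks of $nA$ are
$$\begin{pmatrix}h+b&w_jr_0\\w_jr_0&h\end{pmatrix}.$$
So the dataset lies in $\mathcal D(\sigma,\Delta)$. The entry $\hat P_{j,k+j}=w_jr_0/\sqrt{b^2+4r_0^2}$ has magnitude at least $13\alpha$. By accuracy, for some $j$ the sign of $P_{j,k+j}$ differs from $w_j$ with probability at most $1/169$.

Now keep each row independently with probability $\tau=10q/n\le1/2$. By Chebyshev's inequality, at least $q$ rows are kept except with probability $1/8$. In that case we can simulate the algorithm. The kept rows thus determine $w_j$ with error probability below $1/4$. Their laws under $w_j=\pm1$ must have total variation distance at least $1/2$.

These laws differ only in two independent counts, distributed as $\mathrm{Bin}(h\pm r_0,\tau)$. By unimodality, shifting $\mathrm{Bin}(h-r_0,\tau)$ by one moves it in total variation by its largest atom, which is $O(1/\sqrt{h\tau})$. The extra $2r_0$ trials add an independent shift of mean $2r_0\tau$. So the distance is $O(r_0\sqrt{\tau/h})$.

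It follows that $\tau=\Omega(h/r_0^2)$, and hence $q=\Omega(m_{\rm stat})$. Together with Section E.3, this proves (ii). ∎
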